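# On the pseudoconvexity of the sum of any number of linear fractional functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterize the pseudoconvexity of a sum of linear ratios on the polyhedron where all the denominators are positive. Assume that this polyhedron is simple, that every denominator defines a facet, and that the gradients of the denominators have rank at least four. We prove that the sum is pseudoconvex if and only if one Charnes–Cooper transformation makes all the ratios convex, and we give the two resulting canonical forms. For three denominators with independent gradients there is exactly one further family. Under the first two assumptions, pseudoconvexity can be tested in polynomial time for every rank. Neither of these assumptions can be dropped from the characterization. One redundant denominator makes recognition coNP-hard. On a polytope of dimension at least three whose facets are defined by the denominators, all pseudoconvex sums with positive numerators reduce to convex functions in this way if and only if the polar polytope is Minkowski indecomposable.

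**KeyWords** Pseudoconvexity, sum of ratios, Charnes–Cooper transformation, Minkowski decomposition.

**2020 Mathematics Subject Classification** 90C32, 26B25, 52B11, 68Q17

## 1 Introduction

A linear fractional function is pseudoconvex where its denominator is positive, so its local minima are global. Addition usually destroys this property, and minimizing a sum of linear ratios over a polytope is NP-hard [10]. It is therefore natural to ask which sums remain pseudoconvex. The known answers involve at most two ratios. Schaible [14] studied a linear plus a linear fractional function, and Cambini, Martein and Schaible [4] characterized the pseudoconvex sums of two linear ratios. Carosi and Martein [5], motivated by multi-ratio programs, treated a quadratic function divided by the square of an affine one. Both [4] and [5] use the Charnes–Cooper transformation [6] to simplify the function. We know of no characterization for three or more linear ratios.

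In this paper the number of ratios is arbitrary, and the domain is the whole set where the denominators are positive. Assume that this polyhedron is simple, that no denominator is redundant, and that the gradients of the denominators have rank at least four. We show that the Charnes–Cooper transformation is then the only source of pseudoconvexity: every quasiconvex sum becomes convex, term by term, after one such transformation. The closest result in spirit is the theorem of Debreu and Koopmans [7], by which a quasiconvex sum of nonconstant functions of separate variables has at most one nonconvex term. There the variables are given, whereas here they have to be found.

Section 3 derives a necessary condition at the faces of codimension two. Section 4 turns it into the characterization and extends this to sums of smooth convex nondecreasing functions of nonnegative ratios. Section 5 gives a polynomial-time test for simple polyhedra without redundant denominators. Section 6 completes the classification for three or more denominators with independent gradients. Section 7 treats nonsimple polytopes with positive numerators, where the outcome depends on Minkowski decomposability in the sense of Shephard [15]. Section 8 shows that one redundant denominator makes recognition coNP-hard. Related hardness results are known for polynomials [1, 2] and signomials [16].

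## 2 Statement of the problem

Let $a_i,b_i$ be affine functions on $\mathbb R^n$. We study

$$f(x)=\sum_{i=1}^m q_i(x),\qquad q_i=\frac{a_i}{b_i},\tag{1}$$

on the set $S=\{x: b_i(x)>0,\ i=1,\dots,m\}$. Throughout, $S$ is nonempty, no two denominators are proportional, and no ratio is constant. We use the following notation:

- $P$ is the closure of $S$, and $F_i=\{x\in P: b_i(x)=0\}$;
- a *ridge* is a face of $P$ of dimension $n-2$;
- $r$ is the rank of $\nabla b_1,\dots,\nabla b_m$;
- $W_i=\operatorname{span}\{a_i,b_i\}$, a two-dimensional space of affine functions;
- for a function $h$ of several variables, $h'$ and $h''$ are its derivatives at a point $x$ in a direction $v$.

Our assumptions, which will be recalled in each statement, are the following.

**(A1)** Every $F_i$ is a facet of $P$.

**(A2)** $P$ is simple: the denominators vanishing at any point of $P$ have linearly independent gradients.

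**(A3)** Either $r\ge4$, or $r=3$ and, on each minimal face, the numerators of the facets containing it do not all vanish identically.

Conditions (A1) and (A2) hold whenever $\nabla b_1,\dots,\nabla b_m$ are independent, but they also allow $m$ to be much larger than $n$. Under (A1), exactly two denominators vanish in the relative interior of a ridge. Under (A1) and (A2), each minimal face lies in exactly $r$ facets, and any two of these meet in a ridge.

A differentiable function $h$ is *pseudoconvex* if $h(y)<h(x)$ implies $\nabla h(x)^T(y-x)<0$. It is *quasiconvex* if its sublevel sets are convex. Pseudoconvex functions are quasiconvex, and quasiconvexity is preserved by pointwise limits. We need two known criteria [3].

**Theorem 2.1** *Let $h$ be of class $C^2$ on an open convex set.*

*i) If $h$ is quasiconvex, then $h'=0$ implies $h''\ge0$.*

*ii) If $t\mapsto h(x+tv)$ has a local minimum at $t=0$ whenever $\nabla h(x)^Tv=0$, then $h$ is pseudoconvex.*

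**Definition 2.1** A function $h$ is *projectively convex* on $S$ if $\ell h$ is convex on $S$ for some affine function $\ell$ positive on $S$.

**Remark 2.1** Fix $x^0\in S$ and consider the Charnes–Cooper transformation $y=(x-x^0)/\ell(x)$. The function $1/\ell$ is affine in $y$, and $h$, written in terms of $y$, is a perspective transform of $\ell h$. Hence $\ell h$ is convex in $x$ exactly when $h$ is convex in $y$. A differentiable projectively convex function is pseudoconvex, being the quotient of a convex function by a positive affine one.

We shall repeatedly use the identities

$$q_i'=q_i\Big(\frac{a_i'}{a_i}-\frac{b_i'}{b_i}\Big)\quad(a_i\ne0),\qquad q_i''=-2\,\frac{b_i'}{b_i}\,q_i'.\tag{2}$$

## 3 Quasiconvexity near the boundary

It is convenient to consider $\Phi=\sum_i\varphi_i(q_i)$ in either of two settings.

**(L)** Every $\varphi_i$ is the identity, so that $\Phi=f$. No sign is imposed on the numerators.

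**(C)** Every $a_i$ is nonnegative on $S$, and every $\varphi_i\in C^2[0,\infty)$ is convex, nondecreasing and nonconstant.

**Lemma 3.1** *Assume (A1), and either (L) or (C). If $\Phi$ is quasiconvex on $S$, then the following condition holds.*

**(R)** *On every ridge $F_i\cap F_j$, either one of $a_i,a_j$ vanishes identically, or $a_i=c\,a_j\ge0$ for a constant $c>0$.*

**Proof.** Let the ridge be $R=F_1\cap F_2$, and suppose that neither $a_1$ nor $a_2$ vanishes identically on it. Take $w$ in the relative interior of $R$ with $a_1(w)a_2(w)\neq0$. Choose $p^1,p^2$ with $\nabla b_k^Tp^l=\delta_{kl}$ for $k,l=1,2$. For small $s,t>0$, the point $x=w+sp^1+tp^2$ lies in $S$, and $b_1(x)=s$, $b_2(x)=t$.

We first choose a sequence of such points $x\to w$ along which, for $k=1,2$,

$$N_k:=q_k\,\varphi_k'(q_k)\ \text{ satisfies }\ |N_k|\to\infty,\qquad e_k:=\frac{\varphi_k''(q_k)}{\varphi_k'(q_k)^2}\to0 .$$

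In case (L) any sequence will do. In case (C), we have $\rho\varphi_k'(\rho)\to\infty$ as $\rho\to\infty$. Moreover $\varphi_k''/\varphi_k'^2=-(1/\varphi_k')'$ is nonnegative and integrable at infinity, so it tends to zero along some sequence $\rho_k\to\infty$. The linear equations $s=a_1(x)/\rho_1$, $t=a_2(x)/\rho_2$ eventually have a positive solution, which tends to zero. This gives the required points.

Put $g=\Phi-\varphi_1(q_1)-\varphi_2(q_2)$. Its gradient and Hessian have finite limits at $w$. Fix a vector $d$ parallel to $R$ and a number $\kappa$, and set

$$\alpha=\frac{\nabla a_1^Td}{a_1(w)},\qquad \beta=\frac{\nabla a_2^Td}{a_2(w)}.$$

At $x$ we use the direction $v=d+\sigma sp^1+\tau tp^2$, for which $b_1'/b_1=\sigma$ and $b_2'/b_2=\tau$. We determine $\sigma,\tau$ from

$$\frac{a_1'}{a_1}-\sigma=\frac{\kappa}{N_1},\qquad \frac{a_2'}{a_2}-\tau=-\frac{\kappa+g'}{N_2}.$$

This is a linear system whose coefficients converge to those of $\alpha-\sigma=0$, $\beta-\tau=0$. It is therefore eventually solvable, with $\sigma\to\alpha$, $\tau\to\beta$ and $v\to d$.

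By (2), the derivatives of $\varphi_1(q_1)$ and $\varphi_2(q_2)$ along $v$ are $\kappa$ and $-(\kappa+g')$. Hence $\Phi'=0$, and Theorem 2.1 gives

$$0\le\Phi''=e_1\kappa^2+e_2(\kappa+g')^2-2\sigma\kappa+2\tau(\kappa+g')+g''.$$

The right-hand side tends to $-2\kappa(\alpha-\beta)+C$, where $C$ does not depend on $\kappa$. Since $\kappa$ is arbitrary, $\alpha=\beta$. This holds for all admissible $w$ and $d$. Thus $a_1/a_2$ is constant on a relatively open subset of $R$, and so $a_1=c\,a_2$ on $R$.

It remains to show that $A=a_1(w)$ and $B=a_2(w)$ are positive. This is clear in case (C). In case (L),

$$\varepsilon f(w+\varepsilon sp^1+\varepsilon tp^2)\to \frac As+\frac Bt\qquad(\varepsilon\to0^+),$$

so the limit is quasiconvex for $s,t>0$. In the direction $(s^2/A,-t^2/B)$ its first derivative is zero and its second derivative is $2s/A+2t/B$. The latter must be nonnegative for all $s,t>0$, which forces $A,B>0$. ∎

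**Lemma 3.2** *Assume (A1) and (R). If $F_i\cap F_j$ is a ridge, then $W_i\cap W_j\ne\{0\}$.*

**Proof.** Some nontrivial combination $\lambda a_i+\mu a_j$ vanishes on the ridge, so it equals $\lambda_0b_i+\mu_0b_j$ for suitable $\lambda_0,\mu_0$. The function $\lambda a_i-\lambda_0b_i=\mu_0b_j-\mu a_j$ lies in both spaces. It is nonzero because neither ratio is constant. ∎

The next lemma is the classical fact that pairwise incident projective lines are concurrent or coplanar.

**Lemma 3.3** *Two-dimensional subspaces with pairwise nonzero intersections either have a common nonzero element or lie in a three-dimensional space.*

**Proof.** Suppose that they have no common nonzero element. Choose $U_1\ne U_2$, with $U_1\cap U_2=\mathbb R\ell$, and choose $U_3$ not containing $\ell$. Any member not containing $\ell$, in particular $U_3$, meets $U_1$ and $U_2$ in different lines, so it lies in $U_1+U_2$. Any member containing $\ell$ meets $U_3$ in a line different from $\mathbb R\ell$, so it also lies in $U_1+U_2$. ∎

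**Lemma 3.4** *Assume (A1). If $\ell$ is affine and $\ell f$ is convex on $S$, then the restriction of $\ell$ to each $F_i$ is a multiple of that of $a_i$. In particular, $\ell\in W_i$.*

**Proof.** Choose $p$ with $\nabla b_i^Tp=1$. For $w$ in the relative interior of $F_i$ and $s>0$,

$$\varepsilon(\ell f)(w+\varepsilon sp)\to \frac{\ell(w)a_i(w)}{s}.$$

The limit is therefore convex in $(w,s)$. Restrict $w$ to a line parallel to $F_i$. The Hessian determinant of the resulting function of two variables is $-(\ell'a_i-\ell a_i')^2/s^4$, so $\ell'a_i=\ell a_i'$. Hence $\ell/a_i$ is constant on a relatively open subset of $F_i$, and the claim follows. ∎

## 4 Pseudoconvexity of the function $f(x)$

The characterization is expressed by the following condition on the data.

**(K)** There is an affine function $\ell$, positive on $S$, such that
$$a_i=c_i\ell+\gamma_ib_i,\qquad c_i>0,\ \gamma_i\in\mathbb R,$$
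for every $i$ for which $b_i$ is not a multiple of $\ell$.

**Lemma 4.1** *If (K) holds, then every $\ell q_i$ is convex on $S$. In particular, $f$ is projectively convex.*

**Proof.** If $b_i$ is a multiple of $\ell$, then $\ell q_i$ is affine. Otherwise $\ell q_i=\gamma_i\ell+c_i\ell^2/b_i$, and $u^2/v$ is convex for $v>0$. ∎

**Theorem 4.1** *Under (A1), (A2) and (A3), the following statements are equivalent:*

*i) $f$ is projectively convex on $S$;*

*ii) $f$ is pseudoconvex on $S$;*

*iii) $f$ is quasiconvex on $S$;*

*iv) condition (R) holds;*

*v) condition (K) holds.*

**Proof.** The implications v) ⇒ i) ⇒ ii) ⇒ iii) ⇒ iv) follow from Lemma 4.1, Section 2 and Lemma 3.1. Assume iv). We first find $\ell$ and then determine the signs.

Let $V$ be a minimal face, and let $I$ be the set of indices of the $r$ facets containing it. By Lemma 3.2, the spaces $W_i$, $i\in I$, meet pairwise. They do not lie in a three-dimensional space. For $r\ge4$ this is because the $b_i$, $i\in I$, are independent. For $r=3$ such a space would be $\operatorname{span}\{b_i:i\in I\}$, so the three numerators would vanish on $V$, contrary to (A3). By Lemma 3.3, the spaces have a common element $\ell_V\neq0$.

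No $r-1$ of these spaces coincide, since otherwise all $r$ would lie in a three-dimensional space. Hence any $r-1$ of them intersect exactly in $\mathbb R\ell_V$. Adjacent minimal faces lie in $r-1$ common facets, so they determine the same line. The adjacency graph of the minimal faces of a polyhedron is connected, and every facet contains a minimal face. Consequently one function $\ell\ne0$ belongs to every $W_i$.

Whenever $b_i$ is not a multiple of $\ell$, we can write $a_i=c_i\ell+\gamma_ib_i$, and $c_i\neq0$. Let $F_i\cap F_j$ be a ridge on which $\ell$ does not vanish identically. On it we have $a_i=c_i\ell$ and $a_j=c_j\ell$, so (R) gives

$$c_ic_j>0,\qquad c_i\ell\ge0\ \text{ on } F_i\cap F_j.\tag{3}$$

*Case 1: $\ell$ is a multiple of some $b_k$.* We may take $\ell=b_k$. Let $i\ne k$. Since $r\ge3$, a minimal face contained in $F_i$ lies in some facet $F_j$ with $j\neq i,k$. The function $b_k$ is positive in the relative interior of the ridge $F_i\cap F_j$. Hence $c_i>0$ by (3), and (K) holds.

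*Case 2: $\ell$ is not a multiple of any denominator.* Consider again the index set $I$ of a minimal face. The denominators indexed by $I$ are independent, so $\ell\in\operatorname{span}\{b_i,b_j\}$ for at most one pair $\{i,j\}\subset I$. Thus (3) applies to all pairs in $I$ except at most one. Since $|I|\ge3$, the $c_i$ with $i\in I$ have the same sign. By connectedness, all the $c_i$ have the same sign. Replacing $\ell$ by $-\ell$ if necessary, we may take them positive. By (3), $\ell\ge0$ on every ridge.

A closed convex set which is neither an affine set nor a closed half of one is the convex hull of its relative boundary [13, Theorem 18.4]. Since $r\ge3$, this applies to $P$ and to each of its facets. Hence $P$ is the convex hull of its ridges, and $\ell\ge0$ on $P$. As $\ell\neq0$ and $S$ is open, $\ell$ is positive on $S$. Thus (K) holds. ∎

**Corollary 4.1** *Under (A1), (A2) and (A3), $f$ is pseudoconvex on $S$ if and only if it has one of the canonical forms*

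$$f=\gamma+\ell\sum_{i=1}^m\frac{c_i}{b_i},\qquad\qquad f=\frac{a}{b_k}+b_k\sum_{i\ne k}\frac{c_i}{b_i},$$

*where $\gamma\in\mathbb R$, all $c_i>0$, $a$ and $\ell$ are affine, and $\ell>0$ on $S$.*

**Proof.** The two forms arise from the two cases of (K). Conversely, $\ell f$ is convex in the first form and $b_kf$ is convex in the second. ∎

For nonnegative ratios, the answer does not change when convex nondecreasing functions are applied to the terms.

**Theorem 4.2** *Assume (A1), (A2), (A3) and (C). Then quasiconvexity, pseudoconvexity and projective convexity of $\Phi=\sum_i\varphi_i(q_i)$ on $S$ are each equivalent to (K).*

**Proof.** Quasiconvexity gives (R) by Lemma 3.1, and hence (K) by Theorem 4.1. Conversely, under (K) the functions $h_i=\ell q_i$ are convex and nonnegative. The function $(u,v)\mapsto v\varphi_i(u/v)$ is convex and nondecreasing in $u$ for $u\ge0$, $v>0$. Hence $\ell\Phi=\sum_i\ell\varphi_i(h_i/\ell)$ is convex. ∎

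**Remark 4.1** The proof of Lemma 3.1 is unchanged if we add to $f$ a function of class $C^2$ on a neighbourhood of $P$. Thus, under (A1)–(A3), if (K) fails then no such addition makes $f$ quasiconvex.

## 5 An algorithm to test for pseudoconvexity

For small ranks we need a bound on the number of effective variables.

**Lemma 5.1** *Assume (A1). If $f$ is quasiconvex, then the gradients of all the $a_i$ and $b_i$ span a space of dimension at most $r+1$.*

**Proof.** Fix $x^0\in S$. Let $D$ be the space of vectors orthogonal to $\nabla f(x^0)$ and to all the $\nabla b_i$. Its codimension is at most $r+1$. For $d\in D$ and $x\in S$,

$$f(x+td)=f(x)+t\sum_i\frac{\nabla a_i^Td}{b_i(x)},$$

and this function of $t$ is constant when $x=x^0$. For $0<\varepsilon<1$, quasiconvexity gives

$$f\big((1-\varepsilon)x+\varepsilon(x^0+td/\varepsilon)\big)\le\max\{f(x),f(x^0)\}.$$

Letting $\varepsilon\to0$, we see that $f(x+td)$ is bounded above in $t$. Hence $\sum_i\nabla a_i^Td/b_i=0$ on $S$. Approaching the relative interior of $F_i$, we obtain $\nabla a_i^Td=0$. ∎

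The following procedure applies to rational data satisfying (A1) and (A2).

**Step 0.** Compute $r$. If $r\le3$, go to Step 4.

**Step 1.** Compute $L=\bigcap_iW_i$. If $L=\{0\}$, Stop: $f$ is not pseudoconvex. Otherwise $L$ is a line; choose $\ell\neq0$ in it.

**Step 2.** Use linear programming to decide whether $\ell$ takes both signs on $P$. If so, Stop: $f$ is not pseudoconvex. Otherwise replace $\ell$ by $-\ell$ if necessary, so that $\ell\ge0$ on $P$.

**Step 3.** Compute the coefficients $c_i$ in (K). Stop: $f$ is pseudoconvex if and only if they are all positive.

**Step 4.** If the gradients of the $a_i$ and $b_i$ have rank greater than $r+1$, Stop: $f$ is not pseudoconvex. Otherwise write $f$ and $S$ in terms of at most four independent linear forms, and decide the defining implication of pseudoconvexity by the algorithm of [12].

**Theorem 5.1** *For rational data satisfying (A1) and (A2), the procedure decides the pseudoconvexity of $f$ in polynomial time, with $m$ and $n$ part of the input.*

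**Proof.** Correctness follows from Theorem 4.1 and Lemma 5.1. Steps 0–3 require only linear algebra and linear programming. In Step 4, clearing the positive denominators gives a universal sentence in at most eight real variables. Its polynomials have degree $O(m)$ and coefficients of polynomial length. Such sentences are decidable in polynomial time when the number of variables is fixed [12]. ∎

**Example 5.1** On the positive orthant of $\mathbb R^n$, $n\ge3$, consider the sum of inverse signal-to-interference ratios

$$f(x)=\sum_{i=1}^n\frac{\nu_i+\sum_{j\ne i}g_{ij}x_j}{x_i},\qquad \nu_i>0.$$

Conditions (A1)–(A3) hold. Since no numerator vanishes at the origin, a function $\ell$ as in (K) can be normalized to $1+h^Tx$. Hence $f$ is pseudoconvex if and only if $g_{ij}=\nu_ih_j$ for all $i\neq j$, for some vector $h\ge0$. By Lemma 3.4, it is convex only when $h=0$.

**Example 5.2** On the positive orthant consider

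$$f(x)=\frac{x_2}{x_1}+\frac{x_3}{x_2}+\dots+\frac{x_1}{x_n}.$$

For $n\ge4$ we have $W_1\cap W_3=\{0\}$, so $f$ is not quasiconvex. For $n=3$, Lemma 3.4 shows that $f$ is not projectively convex. Nevertheless it is pseudoconvex, by the next theorem.

## 6 Special cases

Suppose that $m\ge3$ and that $\nabla b_1,\dots,\nabla b_m$ are independent. Theorem 4.1 applies unless $m=3$ and all the numerators lie in the span of the denominators. In this remaining case, putting $y_i=b_i(x)$, we have

$$f=\gamma+\sum_{i\ne j}a_{ij}\frac{y_j}{y_i},\qquad y_1,y_2,y_3>0,\tag{4}$$

where for each $i$ some $a_{ij}$ is nonzero.

**Theorem 6.1** *The function (4) is pseudoconvex if and only if it is quasiconvex. This happens if and only if (K) holds or all the $a_{ij}$ are nonnegative.*

**Proof.** Condition (K) is sufficient by Lemma 4.1. Suppose that all $a_{ij}\ge0$, and put $w_{ij}=a_{ij}y_j/y_i$ and $\beta_i=y_i'/y_i$. Then $f'=\sum w_{ij}(\beta_j-\beta_i)$. If $f'=0$, then by (2), for every $\lambda$,

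$$f''=2\sum_{i\neq j}w_{ij}(\beta_i-\lambda)(\beta_i-\beta_j).$$

Take for $\lambda$ the median of $\beta_1,\beta_2,\beta_3$. Every term is then nonnegative. If the $\beta_i$ are not all equal, one of them is strictly larger or strictly smaller than both the others. It contributes a positive term, so $f''>0$. If they are all equal, $y$ is only rescaled along the line, and $f$ is constant on it. By Theorem 2.1, $f$ is pseudoconvex.

Conversely, let $f$ be quasiconvex with a negative coefficient, say $a_{13}<0$. Condition (R) on $F_1\cap F_2$ gives $a_{23}=0$. We claim that $a_{32}=0$. Restrict $f$ to $y_3=1$, and distinguish three cases.

If $a_{12}<0$, the claim follows from (R) on $F_1\cap F_3$.

If $a_{12}=0$, substitute $y_1=\varepsilon Y$ and $y_2=U/\varepsilon$. Then $\varepsilon f\to a_{13}/Y+a_{32}U$. This limit is strictly concave in $Y$ and affine in $U$. By Theorem 2.1, it is not quasiconvex unless $a_{32}=0$.

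If $a_{12}>0$, put $s=-a_{13}/a_{12}>0$. Fix $\tau\in\mathbb R$ and substitute $y_1=\varepsilon Y$, $y_2=s+\varepsilon\tau Y+\varepsilon^2U$. Then

$$\frac{f-\gamma-a_{12}\tau-a_{32}s}{\varepsilon}\to a_{12}\frac UY+cY,\qquad c=\frac{a_{21}}s+a_{31}+a_{32}\tau.$$

The zero sublevel set of the limit is $\{Y>0,\ a_{12}U\le-cY^2\}$, which is convex only if $c\ge0$. Since $\tau$ is arbitrary, $a_{32}=0$.

Thus $a_{23}=a_{32}=0$, so $a_{21}$ and $a_{31}$ are nonzero. Condition (R) on $F_2\cap F_3$ makes both positive, and (K) holds with $\ell=b_1$. ∎

A linear term, regarded as a ratio with denominator $1$, can also be included.

**Corollary 6.1** *Let $m\ge4$, let $\nabla b_1,\dots,\nabla b_m$ be independent, and let $a_0$ be affine and nonconstant. Then $a_0+f$ is pseudoconvex on $S$ if and only if the $m+1$ ratios $a_0/1,q_1,\dots,q_m$ satisfy (K).*

**Proof.** Sufficiency is Lemma 4.1. For necessity, apply the Charnes–Cooper transformation associated with $\ell_0=1+\sum_ib_i$. It maps segments to segments, so it preserves quasiconvexity. The new denominators $1/\ell_0,b_1/\ell_0,\dots,b_m/\ell_0$ define the image of $S$. Its closure is the product of an $m$-simplex and a subspace, so (A1)–(A3) hold. Theorem 4.1 gives (K) in the new variables, and multiplication by $\ell_0$ gives (K) in the original ones. ∎

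## 7 Polytopes which are not simple

In this section $P$ is a polytope of dimension $n\ge3$, with the origin in its interior. We keep (A1) and drop (A2). Let $P^\circ$ be the polar polytope. It is *Minkowski indecomposable* if, whenever $P^\circ=Q_1+Q_2$ with $Q_1,Q_2$ compact and convex, each summand is a translate of $\lambda P^\circ$ for some $\lambda\ge0$.

Call a function on $\partial P$ *facetwise affine* if it is affine on each facet. The following is a form of a classical criterion; see [15] and [8, Chapter 15].

**Lemma 7.1** *$P^\circ$ is indecomposable if and only if every facetwise affine function on $\partial P$ is the restriction of an affine function.*

**Proof.** Let $h$ be the support function of $P^\circ$, so that $h=1$ on $\partial P$. By positively homogeneous extension, facetwise affine functions correspond to functions that are linear on each cone over a facet. Restrictions of affine functions correspond to the functions $\lambda h+\text{linear}$.

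If $P^\circ=Q_1+Q_2$, the support functions of the summands are convex and add up to $h$. Hence they are linear on each of these cones. Conversely, let $B$ be linear on each cone. Since $h$ has a strict bend across every wall between two cones, the functions $h/2\pm\varepsilon B$ are convex for small $\varepsilon$. They are therefore the support functions of two polytopes with sum $P^\circ$. These two observations give the equivalence. ∎

**Theorem 7.1** *Let $P$ be a polytope of dimension $n\ge3$ satisfying (A1), with the origin in its interior. Consider all sums (1) with the given denominators and with numerators positive on $P$. The following statements are equivalent:*

*i) every quasiconvex sum of this kind satisfies (K);*

*ii) every pseudoconvex sum of this kind is projectively convex;*

*iii) $P^\circ$ is Minkowski indecomposable.*

**Proof.** The implication i) ⇒ ii) follows from Lemma 4.1.

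iii) ⇒ i). Let $f$ be quasiconvex. By Lemma 3.1, on each ridge $F_i\cap F_j$ we have $a_i=t_{ij}a_j$ with $t_{ij}>0$. The facets and ridges of $P$ correspond to the vertices and edges of $P^\circ$.

The boundary of a two-dimensional face of $P^\circ$ corresponds to a cycle of facets of $P$ with a common point. Evaluating the numerators at that point shows that the product of the $t_{ij}$ around the cycle is $1$. Since $n\ge3$, the 2-skeleton of $P^\circ$ is simply connected. The product is therefore $1$ around every closed edge path, and $t_{ij}=c_i/c_j$ for suitable $c_i>0$.

The functions $a_i/c_i$ agree on ridges. They also agree on all other intersections of facets, because the facets containing a given face are connected through ridges containing it. Thus they define a positive facetwise affine function. By Lemma 7.1, this is the restriction of an affine function $\ell$, which must be positive on $P$. Since $a_i-c_i\ell$ vanishes on $F_i$, it is a multiple of $b_i$, and (K) holds.

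ii) ⇒ iii). Suppose that $P^\circ$ is decomposable. Choose a facetwise affine function $B$ which is not the restriction of an affine function. Let $B_i$ be an affine function equal to $B$ on $F_i$, and put

$$a_i=1+\varepsilon B_i,$$

with $\varepsilon>0$ so small that $a_i\ge1/2$ on $P$.

The corresponding sum $f$ is not projectively convex. Otherwise Lemma 3.4 would give $\ell=\lambda_i(1+\varepsilon B)$ on $F_i$, with $\ell$ positive on $S$. The $\lambda_i$ agree on adjacent facets, so they are all equal, and they are nonzero. Then $B$ would be the restriction of an affine function.

We show that $f$ is pseudoconvex for small $\varepsilon$. For every pair $i,j$ there is a representation

$$B_i-B_j=\sum_k\mu_{ijk}b_k,\qquad\text{with } b_k\le C(b_i+b_j)\text{ on }P\text{ whenever }\mu_{ijk}\ne0,\tag{5}$$

for a constant $C$. Indeed, if $G=F_i\cap F_j$ is nonempty, then $B_i-B_j$ vanishes on $G$. It is therefore a combination of those $b_k$ which vanish on $G$. For such $k$ the inequality holds at every vertex when $C$ is large, and hence on $P$. If $G$ is empty, then $b_i+b_j>0$ on $P$, and the $b_k$ span all affine functions because $P$ is bounded.

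Fix $x\in S$ and $v\ne0$ with $f'=0$. Choose $j$ for which $b_j(x)$ is smallest, and put

$$\lambda=\frac{a_j'}{a_j},\qquad u_i=\frac{b_i'}{b_i}-\lambda.$$

Differentiating the identity $a_i/a_j=1+\varepsilon\sum_k\mu_{ijk}b_k/a_j$ gives

$$a_i\Big(\frac{a_i'}{a_i}-\lambda\Big)=\varepsilon\sum_k\mu_{ijk}b_ku_k.$$

Using (2) and $\sum_iq_i'=0$, we obtain

$$\frac{f''}2=-\sum_iu_iq_i'=\sum_iq_iu_i^2-\varepsilon\sum_{i,k}\mu_{ijk}\frac{b_k}{b_i}u_iu_k.$$

By (5) and the choice of $j$, we have $b_k/b_i\le2C$ in every nonzero term of the last sum. Moreover the $q_i$ are bounded below by a positive constant. Hence

$$f''\ge(c-C_1\varepsilon)\sum_iu_i^2,$$

where $c,C_1>0$ do not depend on $x$, $v$ or $\varepsilon$.

The $u_i$ cannot all vanish. If they did, then $b_i'=\lambda b_i$ for all $i$, so $h'=\lambda h(x)$ for every affine function $h$. Taking $h=1$ gives $\lambda=0$, and then $v=0$. Therefore $f''>0$ when $\varepsilon<c/C_1$, and $f$ is pseudoconvex by Theorem 2.1. ∎

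**Example 7.1** The polar of the cross-polytope $\{\|x\|_1\le1\}$ is a cube, which is decomposable. Taking $B=|x_1|$ shows that, for $n\ge3$ and small $\varepsilon>0$,

$$f(x)=\sum_{s\in\{-1,1\}^n}\frac{1+\varepsilon s_1x_1}{1-s^Tx}$$

is pseudoconvex for $\|x\|_1<1$ but is not projectively convex. Thus (A2) cannot be omitted from Theorem 4.1.

## 8 Redundant denominators

We finally show that Theorem 5.1 cannot be extended to allow even one redundant denominator, unless P = NP.

**Theorem 8.1** *For sums (1) with rational data, deciding pseudoconvexity on $S$ is coNP-hard. This holds even when $P$ is the product of a box and a line, one denominator is positive on $P$, and all the others define facets. The same is true for quasiconvexity and for projective convexity.*

**Proof.** We use the NP-complete problem PARTITION [9]. Given positive integers $p_1,\dots,p_N$ with sum $2s$, where $s$ is an integer, it asks whether $p^T\xi=s$ for some $\xi\in\{0,1\}^N$. Put

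$$d=2s+p^Tx,\qquad \eta=\frac1{1152s^2},\qquad\kappa=\frac{81s^2}{2(1-\eta)},\qquad M=7776s^3,$$

and define

$$f(t,x,z)=\frac zt+\frac{Mt}{1-t}+\sum_{i=1}^Np_i\Big(\frac t{x_i}+\frac t{2(2-x_i)}\Big)-\frac{\kappa t}{d}.$$

Here $S=(0,1)\times(0,2)^N\times\mathbb R$, and $d$ is the only redundant denominator.

The function $H=tf-z$ depends only on $(t,x)$. If $f$ is quasiconvex, the set $\{f\le0\}=\{z\le-H\}$ is convex, so $H$ is convex. If $H$ is convex, then $f$ is projectively convex with $\ell=t$. All three properties are therefore equivalent to the convexity of $H$. We prove that $H$ is convex exactly when no partition exists.

For a direction $(\tau,v)$, put $\omega_i=\tau x_i-tv_i$. The pair $(\tau,\omega)$ ranges over $\mathbb R^{N+1}$. Set

$$A_i=\frac2{x_i^3},\qquad B_i=\frac1{(2-x_i)^3},\qquad g_i=\frac1{A_i+B_i},\qquad\Gamma=\sum_ip_ig_i.$$

For affine $b$ we have $(t^2/b)''=2(\tau b-tb')^2/b^3$. Hence

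$$H''=E-\frac{2\kappa}{d^3}(2s\tau+p^T\omega)^2,\qquad E=\frac{2M\tau^2}{(1-t)^3}+\sum_ip_i\big[A_i\omega_i^2+B_i(\omega_i-2\tau)^2\big].\tag{6}$$

*Suppose that a partition $\xi$ exists.* As $x\to\xi$, we have $\Gamma\to s/3$ and $d^3/(2\kappa)\to(1-\eta)s/3$. With $\tau=0$ and $\omega_i=g_i$, formula (6) gives $H''=\Gamma(1-2\kappa\Gamma/d^3)$. This is negative for $x$ near $\xi$, so $H$ is not convex.

*Suppose that no partition exists.* On $(0,2)$, the function

$$\theta(u)=\frac2{u^2}+\frac u{(2-u)^3}$$

satisfies $\theta(1)=3$, $\theta'(1)=0$ and $\theta''\ge12/u^4\ge3/4$. Thus $\theta(u)\ge3+\frac38(u-1)^2$. Let $e_i$ be the distance from $x_i$ to $\{0,1\}$. Since $g_i=x_i/\theta(x_i)$,

$$x_i-3g_i\ge\frac{x_i(x_i-1)^2}{8+(x_i-1)^2}\ge\frac{x_i(x_i-1)^2}9\ge\frac{e_i^2}{18}.$$

Put $\sigma=p^Tx$ and $\Psi=d^3/(27s^2)$. Then $\Psi\le8s$ and

$$\Psi-\sigma=\frac{(\sigma-s)^2(\sigma+8s)}{27s^2}\ge\frac{(\sigma-s)^2}{36s}.$$

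Rounding $x$ to a nearest point of $\{0,1\}^N$ shows that $|\sigma-s|+\sum_ip_ie_i\ge1$. Also $(\sum_ip_ie_i)^2\le2s\sum_ip_ie_i^2$. Consequently

$$\Psi-3\Gamma\ge\frac{(\sigma-s)^2+(\sum_ip_ie_i)^2}{36s}\ge\frac1{72s}.$$

Since $\eta\Psi\le1/(144s)$, it follows that

$$\frac{d^3}{2\kappa}=\frac{(1-\eta)\Psi}3\ge\Gamma+\frac1{432s}=\Gamma+\frac{18s^2}M.\tag{7}$$

Finally, let $\lambda=2s+2\sum_ip_ig_iB_i$, so that $0<\lambda\le6s$. We have

$$2s\tau+p^T\omega=\lambda\tau+\sum_ip_ig_i\big[A_i\omega_i+B_i(\omega_i-2\tau)\big].$$

The Cauchy–Schwarz inequality and (7) give

$$(2s\tau+p^T\omega)^2\le E\Big(\frac{\lambda^2(1-t)^3}{2M}+\Gamma\Big)\le E\,\frac{d^3}{2\kappa}.$$

By (6), $H''\ge0$, so $H$ is convex. The data of $f$ are computable in polynomial time, which completes the reduction. ∎

**Remark 8.1** The reduction does not establish hardness in the strong sense. We have not determined the complexity of recognition when (A1) holds and (A2) fails. All the results concern the whole set $S$; on a smaller feasible region, further sums may be pseudoconvex (see [11] for general background).
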